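# INEXACT NEWTON METHODS CLOSE TO THE EXISTENCE THRESHOLD OF THE CENTER-LIPSCHITZ CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact Newton method with quadratic residual control of size $\eta$. The derivative satisfies center and restricted weak Lipschitz conditions with positive nondecreasing functions $L_0\le L\le(1+\varepsilon)L_0$. We give majorizing sequences which contain the semilocal theorem of Argyros and George. Suppose also that the conditions hold on the whole ball where $L_0$ guarantees invertibility, and let $b$ be the largest normalized initial residual for which $L_0$ guarantees a solution. We prove convergence, in every Banach space, when the relative margin below $b$ is at least $C(\varepsilon^{\nu}+e^{-c/(\eta b)})$, where $\nu=1.413\ldots$. In spaces with the three-ball property, such as real $C[0,1]$ and $L^1$, a margin $C\exp(-c/(\sqrt\varepsilon+\eta b))$ suffices. The constants depend only on $\max L_0/\min L_0$, and the two criteria are informative for small $\varepsilon$ and $\eta b$. A planar example shows that the term $e^{-c/(\eta b)}$ is optimal apart from the constants.

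*2020 Mathematics Subject Classification:* 65J15, 65H10, 47J25, 49M15.

*Key words and phrases:* inexact Newton method, semilocal convergence, center-Lipschitz condition, quasilinearization, intersection of balls.

## 1. Introduction

Let $X,Y$ be Banach spaces, and write $U(x,t)$ and $\bar U(x,t)$ for open and closed balls. Let $F:\bar U(x_0,R)\to Y$ be continuous, and continuously Fréchet differentiable on $U(x_0,R)$, with $F'(x_0)$ invertible. We seek a solution of

$$F(x)=0\tag{1.1}$$

by the inexact Newton method [7]

$$x_{n+1}=x_n+s_n,\qquad F'(x_n)s_n=-F(x_n)+r_n.\tag{1.2}$$

As in [2, 16], the residuals are arbitrary subject to

$$\|F'(x_0)^{-1}r_n\|\le\eta\|F'(x_0)^{-1}F(x_n)\|^2.\tag{1.3}$$

Put $\alpha:=\|F'(x_0)^{-1}F(x_0)\|$, and assume $\alpha>0$. We suppose that, whenever $\|x-x_0\|+\|y-x\|<R$,

$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le\int_0^{\|x-x_0\|}L_0(u)\,du,\tag{1.4}$$

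$$\|F'(x_0)^{-1}(F'(y)-F'(x))\|\le\int_{\|x-x_0\|}^{\|x-x_0\|+\|y-x\|}L(u)\,du.\tag{1.5}$$

Here $L_0\le L$ are positive nondecreasing functions on $[0,R]$, and $\int_0^RL_0\le1$. Thus $L$ is measured on the restricted domain, like the function called $L_1$ in [2].

Our main results concern the case where that domain is available in full:

$$\int_0^RL_0(u)\,du=1.\tag{1.6}$$

Define

$$b:=\int_0^RuL_0(u)\,du,\qquad \varepsilon:=\sup_{[0,R]}\frac{L}{L_0}-1,\qquad\mu:=\frac{L_0(R)}{L_0(0)}.$$

Under (1.6), no criterion based on these data can admit $\alpha>b$. Indeed, the real function $x-\alpha-\int_0^{\max\{x,0\}}L_0(u)(x-u)\,du$ then satisfies (1.4) and (1.5) and has no zero. For $\varepsilon=\eta=0$, Wang [15] proved that $\alpha\le b$ suffices. We ask how large the margin $1-\alpha/b$ has to be otherwise.

The earlier answers are easiest to compare for constant $L_0$ and $L$, when $b=1/(2L_0)$.

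- Argyros and George [2], refining Xu, Xiao and Liu [16], require at least $\alpha/b\le(1+\varepsilon)^{-1}(1+\sqrt\eta)^{-2}$.
- Ferreira and Svaiter [9] allow a relative residual $\theta$ when $\alpha/b\le(1+\varepsilon)^{-1}(1-\theta)^2/(1+\theta)^2$. In our setting $\theta=\eta\alpha$. Related results appear in [10, 14], and a version with a center majorant in [5].
- For $\eta=0$, the work of Argyros and Hilout [1, 3, 4] led to the criterion

$$\Big(4L_0+\sqrt{L_0L}+\sqrt{L_0L+8L_0^2}\Big)\alpha\le4,\tag{1.7}$$

which requires a margin $\varepsilon/12+O(\varepsilon^2)$.

Every criterion known to us for this class loses a term of first order in $\varepsilon$. We show that no such term is needed. Under (1.3)–(1.6), the method converges in every Banach space if $\alpha<b$ and

$$1-\frac\alpha b\ge C\big(\varepsilon^\nu+e^{-c/(\eta b)}\big),\qquad\nu:=\frac{\log4}{\log(8/3)}=1.413\ldots.\tag{1.8}$$

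Say that $X$ has the *three-ball property* if any three closed balls that meet pairwise have a common point. This is the 3.2 intersection property of [12]. For such $X$, condition (1.8) can be replaced by

$$1-\frac\alpha b\ge C\exp\Big(-\frac{c}{\sqrt\varepsilon+\eta b}\Big).\tag{1.9}$$

The constants $c,C>0$ depend only on $\mu$, and $e^{-c/0}:=0$.

Using the same data as [2], we therefore gain the following.

(a) A computable test that holds whenever the criterion of [2] does, with error bounds at least as tight.

(b) Under (1.6), the criteria (1.8) and (1.9). For small $\varepsilon>0$ they improve (1.7) even for the exact Newton method.

(c) Under these criteria, a quadratic error estimate and a location of the solution determined by $L_0$ and $\alpha$ alone.

The convergence analysis occupies Section 2. Section 3 treats special cases, a numerical comparison and the optimality example.

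## 2. Semilocal convergence

Replacing $F$ by $F'(x_0)^{-1}F(x_0+\cdot)$, we assume that $Y=X$, $x_0=0$ and $F'(0)=I$. Write $U:=U(0,R)$ and

$$G(x):=x-F(x),\qquad\Lambda_z(w):=F(z)+F'(z)(w-z),\qquad\mathcal N(z):=z-F'(z)^{-1}F(z).$$

Extend $L_0$ and $L$ beyond $R$ by their values at $R$, and define

$$\delta(t):=1-\int_0^tL_0(u)\,du,\qquad f_a(t):=a-\int_0^t\delta(u)\,du,\qquad Q(t,s):=\int_0^sL(t+u)(s-u)\,du.$$

Let $Q_0$ be defined like $Q$, with $L_0$ in place of $L$. For $s\ge-t$,

$$Q_0(t,s)=\int_0^s(\delta(t)-\delta(t+u))\,du=f_a(t+s)-f_a(t)+\delta(t)s.$$

For $s>0$, both $Q(t,s)/s^2$ and $Q_0(t,s)/s^2$ are nondecreasing in $t$ and in $s$.

We first recall the result to be improved. Let $\eta<1$, $0\le\lambda<1$, $\omega=1+\sqrt\eta$, $\beta=\omega\alpha$, and

$$\varphi(t)=\beta-(1-\lambda)t+\sigma_0t^2+\omega Q(0,t),\qquad\psi(t)=\beta-t+\omega Q_0(0,t).$$

The constant $\sigma_0$ is specified in [2]. We only need that $\sigma_0\ge\omega\eta$.

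**THEOREM 2.1** ([2, Theorems 2.2 and 2.4]). *Suppose that $\beta\sqrt\eta\le1$, that $\varphi$ has a smallest positive zero $\bar t^*$, and that (1.3)–(1.5) hold with $R=\bar t^*$. Then (1.2) converges to a solution of (1.1), and $\|s_n\|\le\bar t_{n+1}-\bar t_n$. Here the sequence $\bar t_0=0$, $\bar t_{n+1}=\bar t_n-\varphi(\bar t_n)/\psi'(\bar t_n)$ increases strictly to $\bar t^*$.*

Conditions (1.3)–(1.5) are assumed throughout this section.

**LEMMA 2.2.** *For $x,z\in U$, $w\in X$ and $h=\|x-z\|$,*

$$\|G'(x)\|\le1-\delta(\|x\|),\quad\|F'(x)^{-1}\|\le\frac1{\delta(\|x\|)},\quad\|G(x)\|\le\|x\|+f_\alpha(\|x\|),\tag{2.1}$$

$$\|F(x)-\Lambda_z(x)\|\le Q(\|z\|,h),\tag{2.2}$$

$$\|\Lambda_x(w)-\Lambda_z(w)\|\le L(\|z\|+h)\,h\,(\|w-z\|+h/2).\tag{2.3}$$

*Proof.* Estimates (2.1) follow from (1.4), the Neumann series and integration along $[0,x]$. Subdividing a segment into short pieces and using the monotonicity of $L$ shows that (1.5) holds for all pairs of points of $U$. Integration gives (2.2). Estimate (2.3) follows from

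$$\Lambda_x(w)-\Lambda_z(w)=(F'(x)-F'(z))(w-z)+\int_0^1\big(F'(z+\theta(x-z))-F'(x)\big)(x-z)\,d\theta.\qquad∎$$

Comparing perturbed iterates with exact ones is a classical device (see [11]). We allow more general comparison points. A *reference sequence* of length $N\in\{0,1,\dots,\infty\}$ consists of points $z_n$ and numbers $\tau_n,d_n,\kappa_n$ such that $z_0=0$, $\tau_0=0$ and

$$\|z_n\|\le\tau_n<R\quad(n\le N),\qquad\|\mathcal N(z_n)-z_n\|\le d_n,\quad\|z_{n+1}-\mathcal N(z_n)\|\le\kappa_n\quad(n<N).$$

The points $z_n$ never have to be computed. Set $T_0=h_0=0$ and $p_0=\alpha$. As long as $T_n<R$, define

$$\begin{aligned}
h_{n+1}&=\kappa_n+\frac{L(\tau_n+h_n)h_n(d_n+h_n/2)+\eta p_n^2}{\delta(T_n)},\\
S_n&=\min\Big\{\frac{p_n+\eta p_n^2}{\delta(T_n)},\ d_n+h_n+h_{n+1}-\kappa_n\Big\},\\
T_{n+1}&=\min\{T_n+S_n,\ \tau_{n+1}+h_{n+1}\},\\
p_{n+1}&=\eta p_n^2+Q(T_n,S_n).
\end{aligned}\tag{2.4}$$

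For $n\ge N$, omit the first line and the second entry of each minimum.

**THEOREM 2.3.** *If $T_0,\dots,T_n<R$, then $x_0,\dots,x_{n+1}$ are well defined and*

$$\|x_n\|\le T_n,\qquad\|F(x_n)\|\le p_n,\qquad\|s_n\|\le S_n.$$

*If all $T_n<R$, $\sum S_n<\infty$ and $p_n\to0$, then $\{x_n\}$ converges to a solution $x^*$ of (1.1), and $\|x_n-x^*\|\le\sum_{k\ge n}S_k$. Under the hypotheses of Theorem 2.1, these conditions hold for every reference sequence, and $S_n\le\bar t_{n+1}-\bar t_n$.*

*Proof.* We use induction, adding the assertion that $\|x_n-z_n\|\le h_n$ for $n\le N$. If $n<N$ and $w=\mathcal N(z_n)$, then

$$F'(x_n)(x_{n+1}-w)=r_n-(\Lambda_{x_n}(w)-\Lambda_{z_n}(w)).$$

Hence $\|x_{n+1}-w\|\le h_{n+1}-\kappa_n$ by (2.1) and (2.3). The triangle inequality gives the added assertion and the second entries of the minima. The first entries follow from (1.2), (1.3) and (2.1). If $T_{n+1}<R$, then (2.2) and $\Lambda_{x_n}(x_{n+1})=r_n$ give $\|F(x_{n+1})\|\le p_{n+1}$. The convergence statement follows from completeness and the continuity of $F$.

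Now assume the hypotheses of Theorem 2.1. We show that $T_n\le\bar t_n$ and $\omega p_n\le\varphi(\bar t_n)$, which is clear for $n=0$. Suppose this holds for $n$, and put $\Delta=\bar t_{n+1}-\bar t_n$. Then $\eta p_n\le\eta\beta\le\sqrt\eta$. Since $\delta\ge-\psi'$, both $S_n$ and $p_n$ are at most $\omega p_n/\delta(T_n)\le\Delta$. Thus $T_{n+1}\le\bar t_{n+1}$. Since $\varphi'\ge\psi'$,

$$\omega p_{n+1}\le\sigma_0\Delta^2+\omega Q(\bar t_n,\Delta)=\varphi(\bar t_{n+1})-\varphi(\bar t_n)-\varphi'(\bar t_n)\Delta\le\varphi(\bar t_{n+1}).\qquad∎$$

For the rest of this section we also assume (1.6) and $\alpha\le b$. Then $b=\int_0^R\delta$. Put $K:=1+\varepsilon$ and, for $0\le t<R$,

$$f(t):=f_b(t)=\int_t^R\delta(u)\,du,\qquad\ell(t):=\sqrt{f(t)},\qquad d(t):=\frac{f(t)}{\delta(t)},\qquad\hat t:=t+d(t).$$

**LEMMA 2.4.** *For $t,t'\in[0,R)$ we have $\hat t<R$, $f(\hat t)=Q_0(t,d(t))$ and*

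$$L_0(t)\le\frac{\delta(t)^2}{2f(t)}\le L_0(R),\tag{2.5}$$

$$Q_0(t,t'-t)\le(\ell(t)-\ell(t'))^2,\qquad\frac{\delta(t)}{\delta(t')}\le\max\Big\{1,\frac{\ell(t)}{\ell(t')}\Big\},\tag{2.6}$$

$$\frac{L_0(t)d(t)}{\delta(t)}\,\ell(t)\le\ell(\hat t)\le\frac{\ell(t)}2,\qquad\delta(\hat t)\ge\frac{\delta(t)}2.\tag{2.7}$$

*Proof.* The first two claims follow from $f(t)<\delta(t)(R-t)$ and the formula for $Q_0$.

Since $\delta(t)^2/2=\int_t^RL_0\delta$, the quotient $M(t):=\delta(t)^2/(2f(t))$ is the mean of $L_0$ over $[t,R]$ with weight $\delta$. This proves (2.5) and shows that $M$ is nondecreasing, which gives the second part of (2.6). Moreover $\ell'=-\sqrt{M/2}$, so $\ell$ is concave. Therefore $\delta(t)(t'-t)\le2\ell(t)(\ell(t)-\ell(t'))$. Adding $f(t')-f(t)$ gives the first part of (2.6).

Taking $t'=\hat t$ yields $\ell(\hat t)\le\ell(t)/2$. Next, $\ell(\hat t)\ge\sqrt{L_0(t)/2}\,d(t)$, while $L_0\ell/\delta\le\sqrt{L_0/2}$ by (2.5). This proves the first inequality in (2.7). Finally,

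$$(\delta(t)-\delta(\hat t))^2=2\int_t^{\hat t}L_0(u)(\delta(t)-\delta(u))\,du\le2L_0(\hat t)f(\hat t)\le\delta(\hat t)^2.\qquad∎$$

The next result turns Theorem 2.3 into a finite test. Its proof uses a lower bound for $\|F\|$ of the kind found in [9, Corollary 3.5].

**PROPOSITION 2.5.** *Let $g:=b-\alpha>0$ and $\Gamma:=\eta+K/g$, and let $t^*$ be the zero of $f_\alpha$ in $(0,R)$. Suppose that for some $m$,*

$$T_0,\dots,T_m<R,\qquad\Gamma p_m\le1/3.\tag{2.8}$$

*Then $\{x_n\}$ is well defined, stays in $U$ and converges to a point $x^*\in\bar U(0,t^*)$. This point is the only solution of (1.1) in $U$, and*

$$\|x_{m+k}-x^*\|\le\sqrt{3g/L_0(0)}\;3^{-2^k}\qquad(k\ge0).\tag{2.9}$$

*Proof.* By (2.1),

$$\|F(x)\|\ge\|x\|-\|G(x)\|\ge g-f(\|x\|)\qquad(x\in U).\tag{2.10}$$

Suppose that $x_n\in U$ and that $p:=\|F(x_n)\|$ satisfies $\Gamma p\le1/3$. Define $t$ by $f(t)=g-p\ge2g/3$. Then $\|x_n\|\le t$ by (2.10), and

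$$\|s_n\|\le\frac{4p}{3\delta(t)}=\theta d(t),\qquad\theta:=\frac{4p}{3f(t)}<1.$$

So $x_{n+1}\in U$. By (2.2) and (2.7),

$$\|F(x_{n+1})\|\le\eta p^2+K\theta^2f(\hat t)\le\eta p^2+\frac{4Kp^2}{9f(t)}\le\Gamma p^2.$$

By induction, $\|F(x_{m+k})\|\le3^{-2^k}/\Gamma\le g\,3^{-2^k}$. Also $\delta(t)^2\ge4L_0(0)g/3$ by (2.5). Summing the steps and using $\sum_{j\ge k}3^{-2^j}\le\frac32\,3^{-2^k}$, we get convergence to a zero $x^*$ and (2.9).

Letting $n\to\infty$ in (2.10) with $x=x_n$ gives $\|x^*\|\le t^*$. Uniqueness holds because $G$ has Lipschitz constant $1-\delta(t)<1$ on $\bar U(0,t)$ for each $t<R$. ∎

We now construct two reference sequences. In the first, each Newton step is followed by a correction that returns it to a region of the type used in [9], here defined by $L_0$ alone. The correction is found by successive approximation, as for set-valued contractions [13].

**LEMMA 2.6.** *Suppose that $X$ has the three-ball property, and let $\alpha\le a\le b$. There is an infinite reference sequence with*

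$$d_n=\frac{f_a(\tau_n)}{\delta(\tau_n)},\qquad\tau_{n+1}=\tau_n+d_n,\qquad\kappa_0=0,\qquad\kappa_n=\varepsilon d_{n+1}\quad(n\ge1).$$

*Proof.* The $\tau_n$ are the Newton iterates of the strictly convex function $f_a$. So they stay below its first zero, which is at most $R$. We construct $z_n$ with $\|z_n\|\le\tau_n$ and $\|F(z_n)\|\le f_a(\tau_n)$, starting from $z_0=0$.

Given $z_n$, put $y_0=\mathcal N(z_n)$ and $t=\tau_{n+1}$. Since $Q_0(\tau_n,d_n)=f_a(t)$, Lemma 2.2 gives

$$\|y_0-z_n\|\le d_n,\qquad\|y_0\|\le t,\qquad\|F(y_0)\|\le f_a(t)+e_0,$$

where $e_0=\varepsilon f_a(t)$. For $n=0$ we may take $e_0=0$, by (1.4).

Suppose that $\|y_k\|\le t$ and $\|F(y_k)\|\le f_a(t)+e_k$. These bounds and the inequality $\|G(y_k)\|\le t+f_a(t)$ show that the balls

$$\bar U(0,t),\qquad\bar U(y_k,e_k),\qquad\bar U(G(y_k),f_a(t))$$

meet pairwise. Choose $y_{k+1}$ in all three. Then

$$\|F(y_{k+1})\|\le\|y_{k+1}-G(y_k)\|+\|G(y_k)-G(y_{k+1})\|\le f_a(t)+(1-\delta(t))e_k.$$

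We can therefore continue with $e_{k+1}=(1-\delta(t))e_k$. The limit $z_{n+1}$ of $\{y_k\}$ satisfies the two required bounds, and $\|z_{n+1}-y_0\|\le e_0/\delta(t)=\kappa_n$. ∎

**REMARK 2.7.** The three-ball property is known to hold in the real spaces $C[0,1]$, $L^\infty$ and $L^1$, and in $\mathbb R^k$ with the maximum or sum norm [12]. To verify it, take centers $a_i$ and radii $\rho_i$. For a supremum norm, $\max_i(a_i-\rho_i)$ is a common point. In $L^1$, the pointwise median $a$ satisfies $\|a_i-a\|+\|a-a_j\|=\|a_i-a_j\|$ for $i\ne j$, so it lies outside at most one ball. Moving it towards that ball's center until it reaches the ball gives a common point.

For the next two lemmas we replace $F(x)$ by $F(Rx)/R$. This preserves $\alpha/b$, $\eta b$, $\varepsilon$ and $\mu$, and gives

$$R=1,\qquad1/\mu\le L_0\le\mu,\qquad1/2\le b<1.$$

The letters $c,C$ denote positive constants that depend only on $\mu$ and may change from line to line. The functions $\delta$ and $\ell$ are $C$-Lipschitz. Each of $\delta(t)$, $\ell(t)$, $d(t)$ lies between $c(1-t)$ and $C(1-t)$, and by (2.7) so does $1-\hat t$. Hence, for a sufficiently small $q_*=q_*(\mu)\in(0,1/2]$, the point $t'=\hat t+q\ell(t)/2$ with $0\le q\le q_*$ satisfies

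$$t'<1,\qquad\ell(\hat t)\le(1+Cq)\ell(t'),\qquad\delta(\hat t)\le(1+Cq)\delta(t').\tag{2.11}$$

One further smallness condition on $q_*$ is imposed in the next proof.

Write $\ell_n=\ell(\tau_n)$. Call a reference sequence *regular* if there are $q_n\in[0,q_*]$ with $\sum_{n<N}q_n\le1$ such that, for $n<N$,

$$\tau_{n+1}=\hat\tau_n+\tfrac12q_n\ell_n,\qquad d_n=d(\tau_n)+\tfrac32q_n\ell_n,\qquad\kappa_n\le\varepsilon d(\tau_{n+1}).\tag{2.12}$$

In that case $c\ell_n\le\ell_{n+1}\le\ell_n/2$. Lemma 2.6 with $a=b$ gives a regular sequence with $q_n=0$.

In a general Banach space we use the exact Newton iterates. We join each of them to $x_0$ by a curve and bound its norm by the length of that curve. The curves come from the quasilinearization of Bellman and Kalaba [6], applied to $\dot y=-F(y)$.

**LEMMA 2.8.** *Let $X$ be any Banach space and let $\varepsilon\le q_*$. The exact Newton iterates form a regular reference sequence of some length $N\ge1$. If $\varepsilon=0$, then $N=\infty$. Otherwise $N<\infty$ and $\ell_N^2\le C\varepsilon^\nu$.*

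*Proof.* Dots denote derivatives with respect to $\xi\in[0,\infty)$. Start with $y_0\equiv0$ and $t_0\equiv0$, and solve successively the linear equations

$$\begin{aligned}
\dot y_{n+1}&=-\Lambda_{y_n}(y_{n+1}),&y_{n+1}(0)&=0,\\
\dot t_{n+1}&=f(t_n)+E_n(t_n)-\delta(t_n)(t_{n+1}-t_n),\qquad&t_{n+1}(0)&=0.
\end{aligned}\tag{2.13}$$

Here $Z_n:=k_nf^{-3/2}$, $E_n:=\delta Z_n/2$, and

$$k_0:=\varepsilon b^2,\qquad\tau_n:=\lim_{\xi\to\infty}t_n(\xi),\qquad q_n:=\frac{k_n}{\ell_n^4},\qquad k_{n+1}:=\frac{1+C_1q_n}6\,k_n.$$

The constant $C_1=C_1(\mu)$ is chosen in Step 2. Put $W_n:=t_{n+1}-t_n+Z_n(t_n)$, and consider the assertion

$$\|\dot y_n\|\le\dot t_n,\qquad\tau_n<1,\qquad K\|y_{n+1}-y_n\|\le W_n.\tag{$H_n$}$$

Its first two parts imply that $t_n$ is nondecreasing and $\|y_n\|\le t_n<1$. Thus (2.13) has global $C^1$ solutions.

Assertion $(H_0)$ holds because $\|y_1\|=\alpha(1-e^{-\xi})$, $t_1\ge b(1-e^{-\xi})$ and $Z_0(0)\ge\varepsilon b$. Assume $(H_n)$ and $q_n\le q_*$. We prove $(H_{n+1})$.

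*Step 1: the speed of the next curve.* By (2.1),

$$\|I-hF'(y_n)\|\le1-h\delta(t_n)\qquad(0<h\le1).\tag{2.14}$$

By (2.3), $\dot y_{n+1}$ is locally Lipschitz. Moreover,

$$\dot y_{n+1}(\xi+h)=\big(I-hF'(y_n(\xi))\big)\dot y_{n+1}(\xi)-\big(\Lambda_{y_n(\xi+h)}-\Lambda_{y_n(\xi)}\big)(y_{n+1}(\xi+h))+o(h).$$

Apply (2.14), (2.3) and $(H_n)$, and let $h\downarrow0$. The monotone function $L_0\circ t_n$ is continuous outside a countable set, so almost everywhere

$$\frac d{d\xi}\|\dot y_{n+1}\|\le-\delta(t_n)\|\dot y_{n+1}\|+L_0(t_n)W_n\dot t_n.$$

By (2.5), $E_n'=\frac12Z_n\big(3\delta^2/(2f)-L_0\big)\ge L_0Z_n$. Differentiating the scalar equation therefore gives, almost everywhere,

$$\ddot t_{n+1}=-\delta(t_n)\dot t_{n+1}+\big(E_n'(t_n)+L_0(t_n)(t_{n+1}-t_n)\big)\dot t_n\ge-\delta(t_n)\dot t_{n+1}+L_0(t_n)W_n\dot t_n.$$

Since $\|\dot y_{n+1}(0)\|=\alpha\le\dot t_{n+1}(0)$, an integrating factor yields $\|\dot y_{n+1}\|\le\dot t_{n+1}$.

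The coefficients of the scalar equation converge as $\xi\to\infty$, and $\delta(\tau_n)>0$. Since $Z_n(\tau_n)=q_n\ell_n$, we get $\tau_{n+1}=\hat\tau_n+q_n\ell_n/2$. This is less than $1$ by (2.11).

*Step 2: the distance between consecutive curves.* The difference $v=y_{n+2}-y_{n+1}$ satisfies $v(0)=0$ and

$$\dot v=-F'(y_{n+1})v-\big(F(y_{n+1})-\Lambda_{y_n}(y_{n+1})\big).$$

We have $KQ(t,W/K)\le K^2Q_0(t,W/K)\le Q_0(t,W)$ for $W\ge0$. Hence (2.14) and (2.2) give, almost everywhere,

$$\frac d{d\xi}K\|v\|\le-\delta(t_{n+1})K\|v\|+Q_0(t_n,W_n).$$

As $W_{n+1}(0)\ge0$, it suffices to prove

$$\dot W_{n+1}+\delta(t_{n+1})W_{n+1}\ge Q_0(t_n,W_n).\tag{2.15}$$

At a fixed $\xi$, abbreviate

$$\Delta=t_{n+1}-t_n,\quad\delta_-=\delta(t_n),\quad\delta_+=\delta(t_{n+1}),\quad Z=Z_n(t_n),\quad\rho=\frac{\ell(t_n)}{\ell(t_{n+1})},\quad V=\frac{\dot t_{n+1}}{f(t_{n+1})}.$$

Equation (2.13) can be written as

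$$\dot t_{n+1}=f(t_{n+1})-Q_0(t_n,\Delta)+\delta_-Z/2.\tag{2.16}$$

Also $Z_{n+1}'=3\delta Z_{n+1}/(2f)$ and $Z_{n+1}(t_{n+1})=(1+C_1q_n)\rho^3Z/6$. So the left side of (2.15) equals

$$Q_0(t_n,\Delta)-\tfrac12\delta_-Z+\tfrac14(1+C_1q_n)\,\delta_+Z\rho^3(1+V).$$

The right side equals

$$Q_0(t_n,\Delta)+\int_0^Z(\delta_--\delta(t_{n+1}+u))\,du\le Q_0(t_n,\Delta)+(\delta_--\delta_+)Z+\tfrac12\mu Z^2.$$

Thus (2.15) follows from

$$(1+C_1q_n)\rho^3(1+V)\ge6\delta_-/\delta_+-4+2\mu Z/\delta_+.\tag{2.17}$$

Step 1 gives $V\ge0$, and (2.16) with (2.6) gives $V\ge1-(\rho-1)^2$. Consider the identities

$$\begin{aligned}
\rho^3\big(2-(\rho-1)^2\big)-(6\rho-4)&=(\rho-1)^2(2-\rho)(\rho^2+2\rho+2),\\
\rho^3-(6\rho-4)&=(\rho-2)(\rho^2+2\rho-2).
\end{aligned}$$

Using the first for $\rho\le2$ and the second for $\rho\ge2$, we obtain $\rho^3(1+V)\ge6\rho-4$.

Since $t_n\le\tau_n$, we have $Z\le q_n\ell(t_n)$, and hence $Z/\delta_+\le Cq_n\rho$. Since $W_n\ge0$, we have $t_{n+1}\ge t_n-Z$, and hence $\rho\ge1-Cq_n$. We take $q_*$ so small that this forces $\rho\ge5/6$. By (2.6), $\delta_-/\delta_+\le\rho+Cq_n$. The right side of (2.17) is therefore at most

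$$6\rho-4+Cq_n(1+\rho)\le(1+2Cq_n)(6\rho-4).$$

This $C$ does not involve $C_1$. Choosing $C_1=2C$ proves (2.17), and so $(H_{n+1})$.

*Step 3: conclusion.* Let $N$ be the first index with $q_N>q_*$, or $N=\infty$ if there is none. For $n\le N$ the curve $y_n$ has length at most $\tau_n$, so it has a limit $z_n$ with $\|z_n\|\le\tau_n$.

For $n<N$, the integrable function $\dot y_{n+1}$ tends to $-\Lambda_{z_n}(z_{n+1})$, so this limit is zero. Thus $z_{n+1}=\mathcal N(z_n)$. Letting $\xi\to\infty$ in $(H_n)$ gives (2.12) with $\kappa_n=0$. Since $\ell_{n+1}\le\ell_n/2$, we have $q_{n+1}\ge\frac83q_n$. Hence $\sum_{n<N}q_n\le\frac85q_*\le1$.

Note that $q_0=\varepsilon$. If $\varepsilon=0$, all $q_n$ vanish and $N=\infty$. Otherwise $N$ is finite and

$$\ell_N^4\le k_N/q_*\le C\varepsilon6^{-N}.$$

By (2.7) and (2.11), $\ell_N\ge c\,\delta(\tau_N)\ge c\,2^{-N}$. Hence $6^{-N}\le C\ell_N^{\log_26}$, and so $\ell_N^{\log_2(8/3)}\le C\varepsilon$. This is the asserted bound. ∎

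**LEMMA 2.9.** *There is $c_0=c_0(\mu)\in(0,1]$ with the following property. If a regular reference sequence has finite length $N\ge1$ and $N(\eta+\sqrt\varepsilon)\le c_0$, then $T_n<1$ and $p_n\le C\ell_n^2$ for all $n\le N$.*

*Proof.* Put $w_n=h_n/\ell_n$, and fix $w_*=w_*(\mu)\in(0,1]$ with $w_*\ell\le d$. If $w_n\le w_*$, then

$$T_n\le\tau_n+h_n\le\hat\tau_n<1,\qquad\delta(\tau_n)\le(1+Cw_n)\delta(T_n).$$

For $n<N$, we insert the first inequality of (2.7), together with (2.11) and (2.12), into (2.4). This gives

$$w_{n+1}\le\frac{L_0(\tau_{n+1})}{L_0(\tau_n)}\,e^{C(\varepsilon+q_n+w_n)}\,w_n+C\Big(\varepsilon+\frac{\eta p_n^2}{\ell_n^2}\Big).\tag{2.18}$$

If also $w_{n+1}\le1$, then $S_n\le C\ell_{n+1}$. Hence, for some $A=A(\mu)\ge1$,

$$p_{n+1}\le\eta p_n^2+A\ell_{n+1}^2.\tag{2.19}$$

We claim that $w_n\le w_*/N$ and $p_n\le2A\ell_n^2$. This is true for $n=0$. Suppose it holds up to some $n<N$. The quotients of values of $L_0$ telescope, so any product of consecutive multipliers in (2.18) up to that index is at most $\mu e^{3C}$. Since $\sum\ell_k^2\le4/3$,

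$$w_{n+1}\le C(N\varepsilon+\eta)\le Cc_0/N.$$

Also $\eta p_n^2\le Cc_0\ell_{n+1}^2$. For small $c_0$, these two bounds and (2.19) complete the induction. ∎

We can now prove the main result, which we state for the original operator.

**THEOREM 2.10.** *There are constants $c,C>0$, depending only on $\mu$, such that the following holds. Suppose that (1.3)–(1.6) are satisfied, that $\alpha<b$, and that either*

(i) *$X$ is any Banach space and $1-\alpha/b\ge C\big(\varepsilon^\nu+e^{-c/(\eta b)}\big)$, or*

(ii) *$X$ has the three-ball property and $1-\alpha/b\ge C\exp\big(-c/(\sqrt\varepsilon+\eta b)\big)$.*

*Then every sequence generated by (1.2) is well defined, stays in $U(x_0,R)$ and converges to a point $x^*\in\bar U(x_0,t^*)$, where $t^*$ is the smallest zero of $f_\alpha$. This point is the only solution of (1.1) in $U(x_0,R)$. Moreover, for some $m\le\frac12\log_2\frac b{b-\alpha}+C$,*

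$$\|x_{m+k}-x^*\|\le\sqrt{3(b-\alpha)/L_0(0)}\;3^{-2^k}\qquad(k\ge0).$$

*Proof.* Normalize as above. The constant $c$ of the statement is fixed by (2.20) below. By then enlarging $C$, we may assume that $\varepsilon\le q_*$ and $\eta+\sqrt\varepsilon\le c_0$. In particular, $\Gamma\le3/g$.

Let $N_1=\lfloor c_0/(\eta+\sqrt\varepsilon)\rfloor$. Since $b\ge1/2$,

$$4^{-N_1}\le4\exp\Big(-\frac{2c}{\sqrt\varepsilon+\eta b}\Big)\le4e^{-c/\sqrt\varepsilon}+4e^{-c/(\eta b)}\le C\big(\varepsilon^\nu+e^{-c/(\eta b)}\big)\tag{2.20}$$

with $c=c_0/4$. If $\eta=\varepsilon=0$, we instead take $N_1$ as large as we please.

In case (ii), use Lemma 2.6 with $a=b$, stopped at $N=N_1$. Then $\ell_N^2\le4^{-N_1}$. In case (i), use Lemma 2.8, stopping the sequence at $N_1$ if it is longer. Its length $N$ then satisfies $\ell_N^2\le4^{-N_1}+C\varepsilon^\nu$.

In both cases, Lemma 2.9 gives $T_n<1$ and $\Gamma p_n\le C\ell_n^2/g$ for $n\le N$. By (2.20), condition (2.8) therefore holds at $N$ if the constant in (i) or (ii) is large enough. Let $m$ be the first index at which (2.8) holds. The bound on $m$ follows from $\ell_n^2\le4^{-n}$. Proposition 2.5 gives the other assertions. ∎

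**REMARK 2.11.** We have not evaluated $c$ and $C$, and Theorem 2.10 has content only when $\varepsilon$ and $\eta b$ are small. For given numerical data one should use Theorem 2.3 or the test (2.8), which carry no such restriction. When $L/L_0$ is large, criteria that use only $L_0$, such as that of [8] for $\eta=0$, can be better than ours. We do not know whether the dependence on $\varepsilon$ in (i) or (ii) is optimal.

## 3. Special cases and applications

**3.1. Special case: Newton's method.** Let $\eta=0$ and assume (1.6). Then a margin $C\varepsilon^\nu$ suffices in every Banach space, and a margin $Ce^{-c/\sqrt\varepsilon}$ suffices under the three-ball property. Both are $o(\varepsilon)$, whereas (1.7) needs $\varepsilon/12+O(\varepsilon^2)$. In particular, for constant functions, the supremum of the values of $L_0\alpha$ that guarantee convergence has right derivative zero with respect to $L/L_0$ at $L/L_0=1$.

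**3.2. Application: Kantorovich-type condition.** Let $L_0$ and $L$ be constant and $R=1/L_0$. Then $\mu=1$, so with absolute constants criterion (i) reads

$$2L_0\alpha<1-C(L/L_0-1)^\nu-Ce^{-cL_0/\eta}.$$

For a numerical comparison, take $L_0=R=1$, $L=1.1$ and $\eta=0.1$ in a space with the three-ball property, and let $\alpha\le0.499$. Apply Lemma 2.6 with $a=0.499$. The numbers $u_n=1-\tau_n$ satisfy $u_{n+1}=(u_n+0.002/u_n)/2$. Using the second entries of the minima in (2.4) and rounding $h_n$ and $p_n$ upwards, we obtain:

| $n$ | $u_n\approx$ | $h_n\le$ | $p_n\le$ |
|---|---|---|---|
| 1 | 0.501000 | 0.02491 | 0.1759 |
| 2 | 0.252496 | 0.03375 | 0.0510 |
| 3 | 0.130208 | 0.03056 | 0.0183 |
| 4 | 0.072784 | 0.02714 | 0.0071 |
| 5 | 0.050131 | 0.02432 | 0.0030 |
| 6 | 0.045013 | 0.01798 | 0.0013 |
| 7 | 0.044722 | 0.00680 | 0.00035 |
| 8 | 0.044721 | 0.00068 | 0.00004 |

Thus $T_n\le1-u_n+h_n<1$. Since $\Gamma\le1100.1$, condition (2.8) holds with $m=8$. The method therefore converges for every $\alpha\le0.499$, while for $\alpha>0.5$ a solution need not exist.

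For the same data, [2] requires $\alpha<0.263$ and [9] requires $\alpha<0.39$. Criterion (1.7) requires $\alpha<0.496$, although it assumes exact linear solves.

The exponentially small term in $\eta$ cannot be removed.

**PROPOSITION 3.1.** *Let $0<\eta\le1$ and $0\le1-2\alpha\le e^{-1900/\eta}$. On $\mathbb R^2$ with the sum norm there is a map $F$ with this value of $\alpha$ that satisfies (1.4)–(1.6) with $L_0=L=1$, and for which (1.2) breaks down for some residuals satisfying (1.3).*

*Proof.* Let $x_0=0$ and

$$F(t,v)=\big(t-t^2/2-\alpha,\ (1-t)v-\chi(v)\big),$$

where $\chi$ vanishes near $0$ and $\chi'$ is $1$-Lipschitz. Then $F'(0)=I$, and estimating column sums shows that $F'$ is $1$-Lipschitz.

Take $r_0=(0,\eta\alpha^2)$ and $r_n=0$ for $n\ge1$. Write

$$x_n=(1-u_n,v_n),\qquad e_n=\frac{1-2\alpha}{u_n^2},\qquad\rho_n=\frac{v_n}{28u_n}.$$

Then $u_{n+1}=u_n(1+e_n)/2$, so $u_n\ge2^{-n}$ and $e_n\in[0,1)$. Also $v_1=\eta\alpha^2$ and $\rho_1\ge\eta/336$. If $n\ge1$, $\chi(v_n)=0$ and $\chi'(v_n)=-v_n/28$, then the Newton step gives

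$$v_{n+1}=v_n\frac{1-e_n+2\rho_n}{2(1+\rho_n)},\qquad\rho_{n+1}=\rho_n\frac{1-e_n+2\rho_n}{(1+\rho_n)(1+e_n)}.\tag{3.1}$$

We define $v_{n+1}$ by (3.1) as long as $\rho_n<1$, and construct $\chi$ afterwards. For these indices, $0<v_{n+1}\le3v_n/4$.

For $n\le1344/\eta$ we have $e_n\le4^n(1-2\alpha)\le\eta/4032\le\rho_1/12$. By induction, (3.1) gives $\rho_{n+1}\ge\rho_n+\rho_n^2/3$ in this range, and hence $1/\rho_{n+1}\le1/\rho_n-1/4$. Since $1/\rho_1\le336/\eta$, there is a first index $N$ with $\rho_N\ge1$.

Put $m_n=-v_n/28$ for $1\le n<N$ and $m_N=u_N$. Then $|m_n|\le v_n/28$ for every $n\le N$. Define

$$\chi(v)=\sum_{n=1}^Nm_n(v-v_n)\Big(\max\Big\{0,\,1-\frac{7|v-v_n|}{v_n}\Big\}\Big)^2.$$

The summands are $C^1$, and their supports have disjoint interiors. Their second derivatives are bounded almost everywhere by $28|m_n|/v_n\le1$. So $\chi$ is admissible, and $\chi(v_n)=0$, $\chi'(v_n)=m_n$.

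The iteration therefore follows (3.1) up to $x_N$, where the second column of $F'$ vanishes. The two rows of the Newton equation require the first component of $s_N$ to equal both $u_N(1-e_N)/2$ and $u_N$, which is impossible. ∎

The plane with the sum norm has the three-ball property, and the example satisfies (1.5) for every $L\ge1$. Hence, apart from the constants, criterion (ii) is optimal in the range $\varepsilon\le(\eta b)^2$.

**3.3. Application: $\gamma$-condition** [15, 16]. Let $0<\gamma_0\le\gamma\le2\gamma_0$, and suppose that (1.4) and (1.5) hold with

$$L_0(u)=\frac{2\gamma_0}{(1-\gamma_0u)^3},\qquad L(u)=\frac{2\gamma}{(1-\gamma u)^3},\qquad R=\frac{1-1/\sqrt2}{\gamma_0}.$$

Then (1.6) holds, $b=(3-2\sqrt2)/\gamma_0$, $\mu=2\sqrt2$ and $\varepsilon\le C(\gamma/\gamma_0-1)$. With absolute constants, Theorem 2.10 gives convergence in every Banach space when

$$\gamma_0\alpha<3-2\sqrt2-C(\gamma/\gamma_0-1)^\nu-Ce^{-c\gamma_0/\eta}.$$

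Under the three-ball property it is enough that

$$\gamma_0\alpha<3-2\sqrt2-C\exp\Big(-\frac c{\sqrt{\gamma/\gamma_0-1}+\eta/\gamma_0}\Big).$$
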